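\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\begin{document}

\title{A short proof of the optimality conditions for relaxed and strict control problems of backward systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the maximum principle for a controlled backward
stochastic differential equation with an arbitrary control domain in
$\mathbb{R}^{m}$. The coefficients have bounded derivatives in the state, and
are continuous with linear growth in the control. One argument, based on two
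applications of It\^{o}'s formula, covers relaxed and strict controls together.
It needs no variational equation, chattering lemma or Ekeland principle. We
recover Bahlali's necessary conditions for both models, and remove his
compactness and boundedness assumptions from the strict one. The conditions are
sufficient when the initial cost is convex and the maximized Hamiltonian is
concave in the state. This contains Bahlali's sufficiency theorem for strict
controls. His sufficiency theorem for relaxed controls is false as stated, and
we give a counterexample.
\end{abstract}

\section{Introduction}

This paper concerns the controlled backward stochastic differential equation
(BSDE)
\[
dy_{t}^{v}=b(t,y_{t}^{v},z_{t}^{v},v_{t})\,dt+z_{t}^{v}\,dW_{t},\qquad
y_{T}^{v}=\xi ,
\]
driven by a Brownian motion $W$. A strict control $v$ takes its values in a set
$U\subset\mathbb{R}^{m}$, which need not be convex. It is optimal when it
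minimizes
\[
J(v)=\E\Big[g(y_{0}^{v})+\int_{0}^{T}h(t,y_{t}^{v},z_{t}^{v},v_{t})\,dt\Big].
\]
A relaxed control takes its values among the probability measures on $U$, and
$b$ and $h$ are then averaged against it. In both models, the maximum principle
says that an optimal control maximizes the Hamiltonian $H=p\cdot b-h$, where $p$
solves a linear forward equation.

For convex control domains this subject goes back to Peng \cite{Peng}. The
global maximum principle for strict controls in a nonconvex domain is due to
Dokuchaev and Zhou \cite{DZ}. Bahlali \cite{B1,B2} treated strict and relaxed
controls together, and Chen and Zhang \cite{CZ} added an entropy penalty to the
relaxed model. Systems that also contain a controlled forward diffusion, which
we do not consider, were studied by Hu \cite{Hu}. The statements addressed here
are Theorems 10, 11, 18 and 19 of \cite{B2}.

The apparent obstacle is that $z$ can be estimated only in $L^{2}$, and not
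pointwise in time. In \cite{B2} it is met by perturbing relaxed controls
convexly, introducing a variational BSDE, and proving that the difference
quotients converge to its solution. Strict controls are then reached through
the chattering lemma, a stability theorem and the equality of the two value
functions. The shortest earlier argument we know, and the closest to ours, is
in \cite{B1}, where $b$ and $h$ are assumed bounded in $z$. It removes the
running cost by enlarging the state, makes a spike variation, imports an a
priori estimate from \cite{BDHPS}, applies It\^{o}'s formula to the product of
the adjoint process and the state increment, and localizes by conditioning. The
relaxed case is obtained there by a second argument, which uses chattering,
Ekeland's principle and the stability of the state and adjoint equations. (We
have not been able to compare with the details of the proof in \cite{DZ}.)

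We keep only the spike and the duality computation. The point is that the only
competitors needed, in either model, are the following: on a short time
interval, replace the control by one fixed action $a\in U$ wherever $a$ gives a
larger Hamiltonian. This operation preserves both the relaxed and the strict
class, so neither model has to be approximated by the other. It\^{o}'s formula
gives the change of cost exactly. A second application, with a weight adapted
to the interval, shows that the state moves by $O(\varepsilon)$ in $L^{2}$,
where $\varepsilon$ is the length of the interval. Dominated convergence then
makes the remainder $o(\varepsilon)$. The whole proof of necessity consists of
Lemmas \ref{lem:inc} and \ref{lem:est} and Theorem \ref{thm:nec}.

The tools are classical, and our contribution is the reduction to them.
Increment formulas for the cost go back to Rozonoer \cite{Roz}. Their
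stochastic versions underlie the usual sufficiency proofs \cite{YZ,B1,B2} and
the method of successive approximations \cite{KSS,JX}, and \cite{JX} also
improves the Hamiltonian on small time sets. The $O(\varepsilon)$ estimate also
follows from \cite{BDHPS}, and exponential weights are standard for BSDEs
\cite{EPQ}. Concavity of the maximized Hamiltonian is Arrow's condition; see
\cite{SS,FOS}.

We assume that $b,h,g$ have bounded derivatives in the state and that $b,h$ are
continuous with linear growth in the control. Theorems 10, 18 and 19 of
\cite{B2} are then obtained in full, the second without compactness of $U$ or
boundedness of $b$ and $h$. Theorem 11 of \cite{B2} asserts sufficiency for
relaxed controls when the Hamiltonian is concave in $(y,z)$ for each fixed
control. That statement is false (Example \ref{ex}). In its place we prove
sufficiency for convex $g$ under Arrow's condition.

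Section 2 sets up the two models. Section 3 contains the proofs, written for
relaxed controls. Section 4 reads off the results for strict controls.

\medskip

We write $x=(y,z)\in\mathbb{R}^{n}\times\mathbb{R}^{n\times d}$. A dot denotes
the Euclidean scalar product, taken entrywise for matrices. All processes are
progressively measurable, ``a.e.'' refers to $dt\otimes d\mathcal{P}$, and
$\Vert\phi\Vert^{2}=\E\int_{0}^{T}|\phi_{t}|^{2}dt$.

\section{Formulation of the problem}

Fix $T>0$ and a nonempty set $U\subset\mathbb{R}^{m}$. Let $W$ be a
$d$-dimensional Brownian motion on $(\Omega,\mathcal{F},\mathcal{P})$, with
augmented natural filtration $(\mathcal{F}_{t})$, and let
$\xi\in L^{2}(\mathcal{F}_{T};\mathbb{R}^{n})$.

\subsection{The strict control problem}

\begin{definition}
The class $\mathcal{U}$ of strict controls consists of the $U$-valued processes
$v$ with $\E\sup_{t\leq T}|v_{t}|^{2}<\infty$.
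\end{definition}

The state $x^{v}=(y^{v},z^{v})$ and the cost of $v\in\mathcal{U}$ are given by
\begin{gather}
dy_{t}^{v}=b(t,x_{t}^{v},v_{t})\,dt+z_{t}^{v}\,dW_{t},\qquad y_{T}^{v}=\xi ,
\label{strict}\\
J(v)=\E\Big[g(y_{0}^{v})+\int_{0}^{T}h(t,x_{t}^{v},v_{t})\,dt\Big].
\label{scost}
\end{gather}
Here $b$ is $\mathbb{R}^{n}$-valued, $h$ and $g$ are real-valued, and all three
are Borel. Throughout the paper we assume that, for some constant $L$,
\begin{equation}
\begin{array}{l}
b,h,g\text{ are differentiable in the state, with derivatives of norm at most }L;\\
b,h\text{ are continuous in }a\in U,\text{ and }|b(t,0,a)|+|h(t,0,a)|\leq L(1+|a|).
\end{array}
\label{A}
\end{equation}
These conditions follow from assumption (4) of \cite{B2}.

\subsection{The relaxed model}

Let $\mathbb{P}(U)$ be the set of Borel probability measures on $U$. For $f=b$
or $h$ and $\nu\in\mathbb{P}(U)$, put $f(t,x,\nu)=\int_{U}f(t,x,a)\,\nu(da)$.

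\begin{definition}
The class $\mathcal{R}$ of relaxed controls consists of the
$\mathbb{P}(U)$-valued processes $q$ such that
\begin{equation}
\E\int_{0}^{T}\Big[\Big(\int_{U}|b(t,0,a)|\,q_{t}(da)\Big)^{2}
+\int_{U}|h(t,0,a)|\,q_{t}(da)\Big]dt<\infty . \label{adm}
\end{equation}
\end{definition}

Condition (\ref{adm}) is automatic if $U$ is bounded, or if $b$ and $h$ are.
Otherwise it is the integrability, left tacit in \cite{B2}, that makes the
following state equation and cost well defined:
\begin{gather}
dy_{t}^{q}=b(t,x_{t}^{q},q_{t})\,dt+z_{t}^{q}\,dW_{t},\qquad y_{T}^{q}=\xi ,
\label{relaxed}\\
J(q)=\E\Big[g(y_{0}^{q})+\int_{0}^{T}h(t,x_{t}^{q},q_{t})\,dt\Big].
\label{rcost}
\end{gather}
Indeed, by dominated convergence, $b(t,\cdot,q_{t})$ and $h(t,\cdot,q_{t})$ are
a.e.\ differentiable with derivatives bounded by $L$. By the theorem of Pardoux
and Peng \cite{PP}, a BSDE with a square integrable terminal value, and a
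uniformly Lipschitz generator that is square integrable at $x=0$, has a unique
solution with $y$ continuous and $\E\sup_{t}|y_{t}|^{2}+\Vert z\Vert^{2}<\infty$.
This applies to (\ref{relaxed}), and $J(q)$ is finite. Since $\mathcal{F}_{0}$
is trivial, $y_{0}^{q}$ is deterministic.

\begin{remark}
For $v\in\mathcal{U}$, the Dirac masses $\delta_{v_{t}}$ form a relaxed control
with the same state and cost as $v$. Thus (\ref{strict})--(\ref{scost}) is a
special case of (\ref{relaxed})--(\ref{rcost}).
\end{remark}

\begin{definition}
Let $\mu\in\mathcal{R}$, let $a\in U$, and let $S\subset[0,T]\times\Omega$ be
progressively measurable. The control equal to $\delta_{a}$ on $S$ and to $\mu$
elsewhere is called a switch of $\mu$. By (\ref{A}), it belongs to
$\mathcal{R}$.
\end{definition}

\section{Necessary and sufficient optimality conditions for relaxed controls}

The strict and relaxed Hamiltonians are
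\[
H(t,x,a,p)=p\cdot b(t,x,a)-h(t,x,a),\qquad
\HH(t,x,\nu,p)=\int_{U}H(t,x,a,p)\,\nu(da).
\]
Fix $\mu\in\mathcal{R}$, not necessarily optimal, and write
$x_{t}=(y_{t},z_{t})$ for its state. Its adjoint equation is
\begin{equation}
-dp_{t}=\HH_{y}(t,x_{t},\mu_{t},p_{t})\,dt+\HH_{z}(t,x_{t},\mu_{t},p_{t})\,dW_{t},
\qquad p_{0}=g_{y}(y_{0}). \label{adj}
\end{equation}
This forward equation is affine in $p$ with bounded coefficients. It therefore
has a unique continuous adapted solution, and $\E\sup_{t}|p_{t}|^{2}<\infty$
\cite[Chapter 1]{YZ}. We abbreviate
\[
\HH_{t}(x,\nu)=\HH(t,x,\nu,p_{t}),\qquad
\Lambda_{t}=\nabla_{x}\HH_{t}(x_{t},\mu_{t}),\qquad K_{t}=L(1+|p_{t}|).
\]
Then $\Vert K\Vert<\infty$, $|\Lambda_{t}|\leq K_{t}$, and
$\HH_{t}(\cdot,q_{t})$ is $K_{t}$-Lipschitz for every $q\in\mathcal{R}$.

\subsection{Preliminary results}

For $q\in\mathcal{R}$, put
\[
X=(Y,Z)=x^{q}-x,\qquad F_{t}=b(t,x_{t}^{q},q_{t})-b(t,x_{t},\mu_{t}),
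\]
so that $dY_{t}=F_{t}\,dt+Z_{t}\,dW_{t}$ and $Y_{T}=0$. Every stochastic
integrand in the next two proofs is a product $AB$ with
$\E\sup_{t}|A_{t}|^{2}<\infty$ and $\Vert B\Vert<\infty$. By the
Burkholder--Davis--Gundy inequality, the corresponding integrals have mean zero.

\begin{lemma}
\label{lem:inc}
With $G=g(y_{0}+Y_{0})-g(y_{0})-g_{y}(y_{0})\cdot Y_{0}$, we have
\begin{equation}
J(q)-J(\mu)=G-\E\int_{0}^{T}\big[\HH_{t}(x_{t}+X_{t},q_{t})
-\HH_{t}(x_{t},\mu_{t})-\Lambda_{t}\cdot X_{t}\big]\,dt. \label{inc}
\end{equation}
\end{lemma}

\begin{proof}
It\^{o}'s formula for $p_{t}\cdot Y_{t}$ gives
\[
p_{0}\cdot Y_{0}=-\E\int_{0}^{T}(p_{t}\cdot F_{t}-\Lambda_{t}\cdot X_{t})\,dt.
\]
Substitute this in
\[
J(q)-J(\mu)=G+p_{0}\cdot Y_{0}
+\E\int_{0}^{T}\big[h(t,x_{t}^{q},q_{t})-h(t,x_{t},\mu_{t})\big]\,dt
\]
to obtain (\ref{inc}).
\end{proof}

\begin{lemma}
\label{lem:est}
Suppose that $q_{t}=\mu_{t}$ outside an interval $I\subset[0,T]$ of length
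$\varepsilon>0$. Then, with $C$ depending only on $L$ and $T$,
\[
|Y_{0}|^{2}+\Vert X\Vert^{2}\leq
C\varepsilon\,\E\int_{I}|b(t,x_{t},q_{t})-b(t,x_{t},\mu_{t})|^{2}\,dt .
\]
\end{lemma}

\begin{proof}
Put $\psi_{t}=b(t,x_{t},q_{t})-b(t,x_{t},\mu_{t})$ and
\[
\alpha_{t}=2L^{2}+1+\varepsilon^{-1}\mathbf{1}_{I}(t),\qquad
w_{t}=\exp\int_{0}^{t}\alpha_{s}\,ds .
\]
Then $1\leq w_{t}\leq w_{T}=e^{(2L^{2}+1)T+1}$, whatever $\varepsilon$ is. Since
$|F|\leq L|X|+|\psi|$ and $\psi$ vanishes outside $I$, Young's inequality gives
\[
2|Y\cdot F|\leq(\alpha-1)|Y|^{2}+\tfrac{1}{2}|X|^{2}+\varepsilon|\psi|^{2}.
\]
Hence, by It\^{o}'s formula for $w_{t}|Y_{t}|^{2}$,
\begin{align*}
0&=|Y_{0}|^{2}+\E\int_{0}^{T}w_{t}\big(\alpha_{t}|Y_{t}|^{2}
+2Y_{t}\cdot F_{t}+|Z_{t}|^{2}\big)\,dt\\
&\geq|Y_{0}|^{2}+\E\int_{0}^{T}w_{t}\big(\tfrac{1}{2}|X_{t}|^{2}
-\varepsilon|\psi_{t}|^{2}\big)\,dt .
\end{align*}
The claim follows with $C=2w_{T}$.
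\end{proof}

\subsection{Necessary optimality conditions for relaxed controls}

\begin{theorem}[Necessary conditions, relaxed controls]
\label{thm:nec}
Assume (\ref{A}). Let $\mu$ minimize $J$ over $\mathcal{R}$. More generally, let
$\mu\in\mathcal{R}$ satisfy $J(\mu)\leq J(q)$ for every switch $q$ of $\mu$.
Then, with $p$ the unique solution of (\ref{adj}), we have outside a single
$dt\otimes d\mathcal{P}$-null set
\begin{equation}
\HH(t,x_{t},\mu_{t},p_{t})\geq\HH(t,x_{t},\nu,p_{t})\qquad
\text{for all }\nu\in\mathbb{P}(U). \label{max}
\end{equation}
For unbounded $U$ the right side may equal $-\infty$.
\end{theorem}

\begin{proof}
Fix $a\in U$ and put
\[
D_{t}=\HH_{t}(x_{t},\delta_{a})-\HH_{t}(x_{t},\mu_{t}),\qquad
\varphi_{t}=b(t,x_{t},a)-b(t,x_{t},\mu_{t}).
\]
The functions $t\mapsto\E D_{t}^{+}$ and $t\mapsto\E|\varphi_{t}|^{2}$ are
integrable on $[0,T]$. Let $\tau<T$ be a Lebesgue point of both. Set
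$\varepsilon_{j}=2^{-j}(T-\tau)$ and $I_{j}=[\tau,\tau+\varepsilon_{j}]$, and
let $q^{j}$ be the switch of $\mu$ to $a$ on $\{t\in I_{j},\ D_{t}>0\}$. Write
$X^{j},Y^{j},G^{j}$ for the associated quantities. Lemma \ref{lem:est} gives
\begin{equation}
|Y_{0}^{j}|^{2}+\Vert X^{j}\Vert^{2}\leq
C\varepsilon_{j}\,\E\int_{I_{j}}|\varphi_{t}|^{2}dt=O(\varepsilon_{j}^{2}).
\label{small}
\end{equation}
For $q=q^{j}$, the bracket in (\ref{inc}) equals
$\mathbf{1}_{I_{j}}(t)D_{t}^{+}+R_{t}^{j}$, where
\[
R_{t}^{j}=\HH_{t}(x_{t}+X_{t}^{j},q_{t}^{j})-\HH_{t}(x_{t},q_{t}^{j})
-\Lambda_{t}\cdot X_{t}^{j}.
\]
Put $r^{j}=|R^{j}|/|X^{j}|$, with $0/0=0$. Since $J(q^{j})\geq J(\mu)$, Lemma
\ref{lem:inc} and the Cauchy--Schwarz inequality yield
\begin{equation}
\E\int_{I_{j}}D_{t}^{+}\,dt\leq G^{j}+\Vert r^{j}\Vert\,\Vert X^{j}\Vert .
\label{key}
\end{equation}

The right side is $o(\varepsilon_{j})$. Indeed, $G^{j}=o(\varepsilon_{j})$ by
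(\ref{small}) and the differentiability of $g$. Also
$\sum_{j}\Vert X^{j}\Vert^{2}<\infty$, so $X^{j}\to0$ a.e., and for each
$t\neq\tau$ we have $q_{t}^{j}=\mu_{t}$ once $j$ is large. Thus $r^{j}\to0$
a.e., because $\Lambda_{t}$ is the derivative of $\HH_{t}(\cdot,\mu_{t})$ at
$x_{t}$. As $r^{j}\leq2K$, dominated convergence gives $\Vert r^{j}\Vert\to0$,
while $\Vert X^{j}\Vert=O(\varepsilon_{j})$.

Dividing (\ref{key}) by $\varepsilon_{j}$ and letting $j\to\infty$, we get
$\E D_{\tau}^{+}=0$. This holds for almost every $\tau$, so $D\leq0$ a.e. Now
let $a$ run through a countable dense subset of $U$. By continuity in $a$,
outside one null set we have $H(t,x_{t},a,p_{t})\leq\HH_{t}(x_{t},\mu_{t})$ for
all $a\in U$. Integration against $\nu$ gives (\ref{max}).
\end{proof}

\subsection{Sufficient optimality conditions for relaxed controls}

The maximized Hamiltonian along the adjoint process of $\mu$ is
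\begin{equation}
M_{t}(x)=\sup_{a\in U}H(t,x,a,p_{t}). \label{M}
\end{equation}

\begin{theorem}[Sufficient conditions, relaxed controls]
\label{thm:suf}
Assume (\ref{A}), and let $\mu\in\mathcal{R}$ satisfy (\ref{max}) a.e. If $g$ is
convex and $M_{t}$ is a.e.\ concave, then $\mu$ minimizes $J$ over
$\mathcal{R}$.
\end{theorem}

\begin{proof}
Let $q\in\mathcal{R}$, and fix $(t,\omega)$ outside the exceptional null sets.
By (\ref{max}), $M_{t}(x_{t})=\HH_{t}(x_{t},\mu_{t})$. As a supremum of
$K_{t}$-Lipschitz functions, $M_{t}$ is then finite everywhere. Being concave,
it has a supergradient $\pi$ at $x_{t}$. For all $x$,
\[
\HH_{t}(x,\mu_{t})\leq M_{t}(x)\leq\HH_{t}(x_{t},\mu_{t})+\pi\cdot(x-x_{t}),
\]
with equality at $x=x_{t}$, which forces $\pi=\Lambda_{t}$. Therefore
\[
\HH_{t}(x_{t}+X_{t},q_{t})\leq M_{t}(x_{t}+X_{t})
\leq\HH_{t}(x_{t},\mu_{t})+\Lambda_{t}\cdot X_{t}.
\]
So the bracket in (\ref{inc}) is nonpositive a.e. Convexity of $g$ gives
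$G\geq0$, and hence $J(q)\geq J(\mu)$.
\end{proof}

\medskip

The function $M_{t}$ is concave whenever $\HH$ is jointly concave in $(x,\nu)$,
since maximizing a concave function over one convex variable preserves
concavity. Theorem 11 of \cite{B2} asks only for concavity in $x$ for each fixed
$\nu$. Its wording also makes $g$ concave, while its proof takes $g$ convex. The
following example refutes both readings.

\begin{example}
\label{ex}
\normalfont
Take $n=d=1$, $T=2$, $U=\{0,1\}$, $\xi=1$ and
\[
b(t,y,z,a)=ay,\qquad h(t,y,z,a)=-a/2,\qquad g(y)=-y .
\]
Assumption (4) of \cite{B2} holds, $g$ is linear, and $H=pay+a/2$ is affine in
$(y,z)$ for all $a$ and $p$. For $\mu\equiv\delta_{0}$ we find $y\equiv1$,
$z\equiv0$ and $p\equiv-1$. Thus $H(t,x_{t},a,p_{t})=-a/2$, and (\ref{max})
holds. However, $q\equiv\delta_{1}$ has $y_{t}^{q}=e^{t-2}$, so
\[
J(q)=-e^{-2}-1<-1=J(\mu).
\]
Here $M_{t}(y,z)=\max(0,\frac{1}{2}-y)$ is not concave. The gap in \cite{B2} is
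that concavity in $x$ and linearity in $\nu$ do not imply joint concavity.
\end{example}

\section{Necessary and sufficient optimality conditions for strict controls}

For $u\in\mathcal{U}$ and $\mu=\delta_{u}$, equation (\ref{adj}) reads
\begin{equation}
-dp_{t}^{u}=H_{y}(t,x_{t}^{u},u_{t},p_{t}^{u})\,dt
+H_{z}(t,x_{t}^{u},u_{t},p_{t}^{u})\,dW_{t},\qquad p_{0}^{u}=g_{y}(y_{0}^{u}).
\label{sadj}
\end{equation}
This is the equation used in the proof of Theorem 18 of \cite{B2}. The display
in the statement of that theorem omits the minus sign and prints $h_{y}$ for
$g_{y}$.

\subsection{Necessary optimality conditions for strict controls}

\begin{theorem}[Necessary conditions, strict controls]
\label{thm:snec}
Assume (\ref{A}), and let $u$ minimize $J$ over $\mathcal{U}$. Then, with
$p^{u}$ the unique solution of (\ref{sadj}), we have outside a single
$dt\otimes d\mathcal{P}$-null set
\begin{equation}
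H(t,x_{t}^{u},u_{t},p_{t}^{u})\geq H(t,x_{t}^{u},a,p_{t}^{u})\qquad
\text{for all }a\in U. \label{smax}
\end{equation}
\end{theorem}

\begin{proof}
A switch of $\delta_{u}$ to $a$ has the form $\delta_{v}$ with
$|v_{t}|\leq|u_{t}|+|a|$. Hence $v\in\mathcal{U}$ and $J(v)\geq J(u)$. Theorem
\ref{thm:nec} applies to $\delta_{u}$, and (\ref{smax}) is (\ref{max}) for Dirac
masses $\nu$.
\end{proof}

\subsection{Sufficient optimality conditions for strict controls}

\begin{theorem}[Sufficient conditions, strict controls]
\label{thm:ssuf}
Assume (\ref{A}), let $g$ be convex, and let $u\in\mathcal{U}$ satisfy
(\ref{smax}) a.e. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The function $x\mapsto\sup_{a\in U}H(t,x,a,p_{t}^{u})$ is a.e.\
concave.
\item[(ii)] The functions $b$ and $h$ are bounded and, a.e.,
$x\mapsto H(t,x,a,p_{t}^{u})$ is concave for every $a\in U$.
\end{enumerate}
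Then $u$ minimizes $J$ over $\mathcal{U}$, and $\delta_{u}$ minimizes $J$ over
$\mathcal{R}$.
\end{theorem}

\begin{proof}
A bounded concave function on a whole Euclidean space is constant, so (ii)
implies (i). Integrating (\ref{smax}) in $a$ gives (\ref{max}) for
$\mu=\delta_{u}$. Under (i), Theorem \ref{thm:suf} therefore applies to
$\delta_{u}$.
\end{proof}

\begin{remark}
Section 4 of \cite{B2} assumes throughout that $U$ is compact and that $b$ and
$h$ are bounded. Its Theorems 18 and 19 are thus contained in Theorem
\ref{thm:snec} and in case (ii) of Theorem \ref{thm:ssuf}, respectively. The two
controls in Example \ref{ex} are strict, so boundedness cannot be dropped from
(ii).
\end{remark}

\end{document}
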